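# Hysteresis Can Make a Large Variable Rate Fronthaul Cluster Oscillate in Steady State

Claude

*Autonomous unpublished manuscript*

**Abstract**—In Variable Rate Fronthaul (VRF), the radio units sharing a link change their transport rates as calls come and go. Hysteresis in the switching thresholds keeps a single unit from looping between two rates. We ask whether it can make the whole cluster loop instead.

We prove that it can, with identical units, constant Poisson traffic, exponential holding times, instantaneous reconfiguration and complete sharing of the link. The example is a standard four-rate configuration with scaled-up call limits and wide hysteresis. We consider a large, slightly overloaded cluster in its stationary regime. Just above a critical traffic intensity, calls are blocked at an almost constant rate. Just below it, the blocking rate is almost a sinusoid that swings between zero and twice its mean, and distinct units remain correlated as the cluster grows. We also give a frequency test on a single unit that guarantees an almost constant blocking rate under slight overload. The test is always passed without hysteresis. The results are asymptotic and do not cover clusters of practical size.

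## I. Introduction

Das and Ruffini [1] proposed VRF to obtain statistical multiplexing on a link shared by Remote Radio Units (RRUs). An RRU requests a higher rate when its number of calls passes a forward threshold, and releases it at a reverse threshold. A call is blocked if the link cannot supply the rate it requires. Their analysis applies stochastic complementation [2] to a single RRU, and then describes the cluster by a reversible chain that records only the rates in use. Functions of a stationary reversible chain have nonnegative autocovariance, so that description cannot show a periodic blocking rate. With hysteresis, however, the underlying chain is not reversible.

The dynamics of large loss systems are studied in [3], [4]. Admission controls can make a single link bistable [5]. Oscillations are known in multi-type priority networks [6], in a numerical two-class example for 802.11 [7], and in the fluid limit of a threshold routing control [8]. The closest mechanism appears in [9], where jobs whose memory demand grows after admission produce eviction cycles in a deterministic model. VRF has no classes, priorities or evictions, and its RRUs interact only by filling the link. We know of no earlier proof of oscillation in the stationary regime of such a system.

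In this paper, we show that reverse thresholds alone can produce it (Theorem 3). For a large and slightly overloaded cluster near a critical traffic intensity, we identify the period, amplitude and waveform. The result concerns the stationary law of the finite cluster and holds with probability exponentially close to one. Instability of a fluid equilibrium would not be enough for this, since a stationary law can concentrate at a saddle. We therefore locate the whole attractor.

Several ideas are borrowed. Free capacity is treated as a fast process, as in [3]. Our limiting system is a reflection problem with a memory kernel, of the kind studied in [10]. The frequency test uses Popov's multiplier [11], and the comparison of escape probabilities follows Freidlin and Wentzell [12].

Section II defines the model. Section III proves the frequency test and describes what happens when it just fails. Section IV applies this to a four-rate configuration, and Section V concludes. Two calculations are given in the appendices.

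## II. System Model

We use the call-level model of [1]. There are $N$ RRUs. Each receives calls as a Poisson process of rate $\lambda$, and holding times are exponential with mean 1. The rates are integers $d_0=0<d_1=1<\dots<d_M$, and $\delta_l=d_{l+1}-d_l$. The thresholds satisfy $F_0=R_0=0$ and $F_{l-1}<R_l\le F_l$ for $1\le l<M$. An RRU carries at most $F_M>F_{M-1}$ calls.

An RRU with $n$ calls and rate $d_l$ is in state $(n,l)$. The states are $(0,0)$ and those with $R_{l-1}<n\le F_l$. The rate changes in two ways.

1. An arrival in state $(F_l,l)$, $l<M$, leads to $(F_l+1,l+1)$ if the link has $\delta_l$ free units. Otherwise the call is blocked and the state is unchanged.
2. A departure in state $(R_l+1,l+1)$ leads to $(R_l,l)$.

Let $Q$ be the generator of an *isolated* RRU, whose requests are always granted, and let the row vector $\pi$ be its stationary law. We regard the rate $d$ as a column vector indexed by states. The link capacity is
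$$\lfloor(\pi d-\varepsilon)N\rfloor ,$$
so $\varepsilon>0$ measures the overload. The cluster has a unique stationary law. Let $B(t)$ count the calls blocked by the link during $[0,t]$, and let $b=b(\lambda)>0$ be the constant in (4) below.

We call the cluster *$(\eta,T)$-steady* at $\lambda$ if the following holds. For every sufficiently small $\varepsilon>0$ there is $\gamma>0$ such that, for all large $N$, the stationary cluster satisfies
$$\sup_{t\le T}\Big|\frac{B(t)}{b\varepsilon N}-t\Big|\le\eta \tag{1}$$
with probability at least $1-e^{-\gamma N}$. We call it *$(\eta,T)$-oscillating at frequency $\omega$* if the same holds with (1) replaced by
$$\sup_{t\le T}\Big|\frac{B(t)}{b\varepsilon N}-\int_0^t\big(1+\cos(\omega u+\Theta)\big)du\Big|\le\eta, \tag{2}$$
where the phase $\Theta$ is a function of the state at time 0.

## III. Theoretical Analysis

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Row vectors carry the $\ell^1$ norm.

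### A. Response to a Blocked Call

For $0\le l<M$, let $\phi_l=\lambda\pi(F_l,l)$. This is the stationary rate of switches from $d_l$ to $d_{l+1}$, and also of switches back. Let $w_l$ be the row vector with $+1$ at $(F_l+1,l+1)$ and $-1$ at $(F_l,l)$. Define
$$v=\sum_l\phi_l\delta_lw_l,\qquad h(t)=ve^{Qt}d,\qquad h_0=h(0)=\sum_l\phi_l\delta_l^2. \tag{3}$$
Thus $h(t)$ measures the capacity saved at time $t$ by blocking calls at time 0.

Let $I_j$ indicate that the rate exceeds $d_j$, so that $d=\sum_j\delta_jI_j$. In an isolated RRU, $n(t)$ is an Erlang loss queue. The indicator $I_j$ turns on when $n$ reaches $F_j+1$ and off when $n$ reaches $R_j$. Couple RRUs started at $(F_l+1,l+1)$ and $(F_l,l)$ by giving them the same arrivals and the same calls, apart from the extra one. Once their call counts agree, move the counts together. This preserves the order of the counts, and hence of each $I_j$. Therefore
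$$h_{lj}(t):=w_le^{Qt}I_j\ge0,\qquad h=\sum_{l,j}\phi_l\delta_l\delta_jh_{lj}\ge 0.$$

The Laplace transform $\hat h$ is rational, has its poles in $\operatorname{Re}s<0$, and satisfies $s\hat h(s)\to h_0$ at infinity. For a parameter $\kappa>0$, put
$$y^*=\frac1{\hat h(0)},\quad b=y^*\sum_l\phi_l\delta_l,\quad k(s)=(s+\kappa)\hat h(s),\quad \Pi(\omega)=\operatorname{Re}k(i\omega). \tag{4}$$

### B. Reduction to a Reflected Linear System

For a row vector $X$ with zero sum, let $z=-1-Xd$. Given an input $E$ with zero sum and $E(0)=0$, consider
$$X(t)=X(0)+\int_0^tXQ\,du-v\Lambda(t)+E(t),\qquad z\ge0,\quad\int z\,d\Lambda=0, \tag{5}$$
where $\Lambda$ is nondecreasing and $\Lambda(0)=0$. Skorokhod's formula gives
$$h_0\Lambda(t)=\sup_{t'\le t}\Big[1+\Big(X(0)+\int_0^{t'}XQ\,du+E(t')\Big)d\Big]^+ .$$
By Picard iteration and Gronwall's inequality, (5) has a unique solution when $z(0)\ge0$. On bounded intervals, it is Lipschitz in $(X(0),E)$ for the uniform norm.

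Unless stated otherwise, $E=0$. Writing $y=\Lambda'$ and $p=XQd/h_0$, we then have almost everywhere
$$z'=h_0(y-p),\qquad y=p\,\mathbf 1\{z=0\}. \tag{6}$$

*Lemma 1:* Suppose $X(t)=X(0)+\int_0^tXQ\,du-\sum_lw_lb_l(t)+E(t)$. Assume that the $b_l$ start at 0, are continuous and nondecreasing, and increase only when $z\le1$. Assume also that $|E(t)-E(u)|\le1$ for $|t-u|\le1$. Then
$$|X(t)|+\sum_l\big[b_l(t)-b_l((t-1)^+)\big]\le C_0\big(1+|X(0)|e^{-ct}\big),$$
with constants locally uniform in $\lambda$.

*Proof:* Variation of constants gives
$$X(t)=X(0)e^{Qt}-\sum_l\int_0^tw_le^{Q(t-u)}db_l(u)+\Xi(t),$$
where $\Xi(t)=E(t)e^{Qt}+\int_0^t(E(u)-E(t))Qe^{Q(t-u)}du$. Since $e^{Qt}$ decays exponentially on vectors with zero sum, $|\Xi|\le C$.

We have $w_le^{Qt}d\ge0$ for all $t$, and $w_le^{Qt}d\ge1/2$ on some interval $[0,t_0]$. Hence, if $z(t)\le1$, the increase of $\sum b_l$ over $[t-t_0,t]$ is at most $C(1+|X(0)|e^{-ct})$. The $b_l$ increase only at such times, so a bound of the same form holds for every $t$. Substituting it above bounds $X$. ∎

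Lemma 1 applies to (5). By the standard theory of dissipative semiflows [13], (5) therefore has a compact global attractor $\mathcal A_\lambda$. It consists of the values of the *complete* solutions, meaning those defined and bounded on all of $\mathbb R$. It is Lyapunov stable, attracts bounded sets uniformly, and is upper semicontinuous in $\lambda$.

For the cluster, let $x(t)$ be the empirical distribution of the RRU states, and put $X^N=(x-\pi)/\varepsilon$.

We also need a perturbed cluster. Fix a state $q$ with $n\ge1$ calls, and let $q'$ be its successor after a departure. Let $f$ be the row vector with $n\pi(q)$ at $q'$ and $-n\pi(q)$ at $q$. In the *$\theta$-tilted cluster*, the departure rate in state $q$ is multiplied by $1+\theta\varepsilon$ during $[1,2]$. The *$\theta$-forced solution* of (5) has $E'=\theta f\,\mathbf 1_{[1,2]}$. The case $\theta=0$ is the original system.

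*Lemma 2:* Fix $\lambda,T,C_1,\beta>0$ and $|\theta|\le1/(4F_M)$. There are $c,C,\varepsilon_0>0$ such that the following holds for $\varepsilon<\varepsilon_0$ and $\varepsilon N>1/\varepsilon_0$. Start the tilted cluster with $|X^N(0)|\le C_1$, and let $(X,\Lambda)$ be the forced solution from the same point. With probability at least $1-Ce^{-c\varepsilon^2N}$,
$$|X^N-X|+\Big|\frac{B}{\varepsilon N}-\Lambda\sum_l\phi_l\delta_l\Big|\le\beta\quad\text{on }[0,T].$$

*Proof:* Let $W(t)$ be the free capacity, and put
$$\Lambda_j(t)=\frac1\varepsilon\int_0^t\mathbf 1\{W=j\}\,du,\qquad b_l(t)=\frac1\varepsilon\int_0^t\lambda x(F_l,l)\mathbf 1\{W<\delta_l\}\,du .$$
Then $X^N$ satisfies the equation of Lemma 1, with $E$ equal to a martingale plus the drift due to the tilt.

Consider the martingale parts of $X^N$, of $B/(\varepsilon N)$, and of $\mathbf 1\{W=j\}/(\varepsilon N)$ for $j\le1/\xi$, where $\xi>0$ is small. Their jumps have size $O(1/(\varepsilon N))$ and occur at rate $O(N)$. By Bernstein's inequality for martingales, all are bounded by $\xi$ on $[0,T]$, except with probability $C_\xi e^{-c_\xi\varepsilon^2N}$. It thus suffices to show that the error tends to zero along any sequence of such paths with $\xi\to0$, $\varepsilon\to0$ and $\varepsilon N\to\infty$.

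By Lemma 1, $X^N$ and the $b_l$ stay bounded. Hence $x\to\pi$ uniformly, and $\Lambda_0(T)\le Cb_0(T)$ is bounded. Balancing the jumps of $W$ into and out of $j$ gives, uniformly on $[0,T]$,
$$\sum_l(\phi_l+o(1))\big(\Lambda_{j+\delta_l}+\mathbf 1_{j\ge\delta_l}\Lambda_{j-\delta_l}\big)=\sum_l(\phi_l+o(1))(1+\mathbf 1_{j\ge\delta_l})\Lambda_j+o(1).$$
Since $\delta_0=1$, induction on $j$ shows that each $\Lambda_j(T)$ is bounded.

Along any sequence of times, a subsequential limit of $(\Lambda_j)_{j\ge0}$ is therefore nonnegative and harmonic for the walk on $\mathbb Z_+$ with conductances $\phi_l$ between $j$ and $j+\delta_l$. This walk is irreducible, with bounded jumps and conductances, so it is recurrent. The limit is thus constant in $j$.

It follows that $b_l-\phi_l\delta_l\Lambda_0\to0$ uniformly. Shift $X^N$ by a fixed multiple of $v$ of size $O(1/(\varepsilon N))$, so that $z=W/(\varepsilon N)$. Then $(X^N,\Lambda_0)$ solves (5) with an input converging to the stated one. The Lipschitz property completes the proof. ∎

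Consequently, for each $\beta>0$ there is $c>0$, *independent of $\varepsilon$*, such that the stationary cluster satisfies
$$P\{\operatorname{dist}(X^N(0),\mathcal A_\lambda)>\beta\}\le C_\varepsilon e^{-c\varepsilon^2N} \tag{7}$$
for small $\varepsilon$ and large $N$. To see this, note that $|X^N|\le2/\varepsilon$ always. Bernstein's inequality on each unit interval and Lemma 1 give $|X^N|\le2C_0$ after time $O(\log(1/\varepsilon))$, outside an event of the stated size. Uniform attraction and Lemma 2 then apply over a further time that does not depend on $\varepsilon$.

### C. The Attractor

We first record an estimate. If a solution of (5) with $|E'|\le1$ stays in a fixed bounded set during $[t-1,t]$, then
$$z(t)>0\ \Longrightarrow\ p(t)\le C\Big(\sup_{[t-1,t]}z\Big)^{1/2}+C\|E'\|_\infty. \tag{8}$$
Indeed, put $\tilde p=p-\|E'd\|_\infty/h_0$, and let $L$ bound both $|\tilde p|$ and its Lipschitz constant. We have $z'\le-h_0\tilde p$ wherever $z>0$. If $\tilde p(t)>0$, then $z$ is nonincreasing, and so positive, on $[t-\tilde p(t)/L,t]$. It falls there by at least $h_0\tilde p(t)^2/(2L)$, which proves (8).

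If $s_0$ is a zero of $\hat h$ and not an eigenvalue of $Q$, define the amplitude
$$\zeta=X\psi+1/s_0,\qquad\psi=(s_0-Q)^{-1}d.$$
Since $v\psi=\hat h(s_0)=0$ and $Q\psi=s_0\psi-d$,
$$\zeta'=s_0\zeta+z+E'\psi. \tag{9}$$

*Lemma 3:* (a) If $\Pi>0$ on $\mathbb R$, then $\mathcal A_\lambda$ is a single point, at which $y=y^*$.

(b) Suppose $\hat h(i\omega_*)=0$ for some $\omega_*>0$, and $\Pi(\omega)>0$ for $\omega\ne\pm\omega_*$. Then $k'(i\omega_*)>0$. Put $s_0=i\omega_*$, $a=1/\hat h'(i\omega_*)$ and $\rho=y^*/(2|a|)$. Every point of $\mathcal A_\lambda$ satisfies
$$z=0,\qquad p=y^*+2\operatorname{Re}(a\zeta),\qquad|\zeta|\le\rho.$$

*Proof:* A complete solution satisfies $X(t)=-\int_0^\infty ve^{Qu}y(t-u)\,du$. Hence $z=h*\tilde y$, where $\tilde y=y-y^*$ is bounded. Also $y(z'+\kappa z)=0$ almost everywhere. Integrate $\tilde y(z'+\kappa z)$ over $[t_1,t_2]$, and let $Y$ be the Fourier transform of $\tilde y\mathbf 1_{[t_1,t_2]}$. Parseval's identity gives
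$$\frac1{2\pi}\int\Pi|Y|^2d\omega+y^*\Big[z(t_2)-z(t_1)+\kappa\int_{t_1}^{t_2}z\,dt\Big]=O\Big(\int_0^\infty e^{-cu}|\tilde y(t_1-u)|\,du\Big). \tag{10}$$

(a) Here $\inf\Pi>0$, so (10) gives $\tilde y\in L^2(\mathbb R)$. Then $z(t_1)$ and the right side vanish as $t_1\to-\infty$. This forces $\tilde y=0$.

(b) The function $\operatorname{Re}k$ is bounded and harmonic in the right half-plane, and is therefore positive there. So the boundary zeros $\pm i\omega_*$ are simple, $k'(i\omega_*)>0$, and all other zeros of $\hat h$ have negative real part. Partial fractions give
$$\frac1{\hat h(s)}=\frac s{h_0}+a_0+\frac a{s-s_0}+\frac{\bar a}{s-\bar s_0}+\hat g(s),\qquad g\in L^1(\mathbb R_+).$$
By the resolvent identity, $\zeta$ is the convolution of $\tilde y$ with the kernel whose transform is $\hat h(s)/(s-s_0)$. Multiply the expansion by $\hat h$, apply it to $\tilde y$, and use (6). This yields
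$$p=y^*+2\operatorname{Re}(a\zeta)+a_0z+g*z. \tag{11}$$

By (10), $z$ is integrable. It is also Lipschitz, so $Z(t)=\sup_{u\le t}z(u)\to0$ as $t\to-\infty$. By (9), $\zeta(t)=\zeta_-e^{i\omega_*t}+o(1)$ for some $\zeta_-$. We must have $|\zeta_-|\le\rho$. Otherwise (6) and (11) would give $z'\ge c$ on intervals of fixed length arbitrarily far in the past.

On the disc $|\zeta|\le\rho$, the function $y^*+2\operatorname{Re}(a\zeta)$ is nonnegative. It vanishes only at
$$\zeta_g=-\frac{y^*}{2a}=-\frac{y^*k'(i\omega_*)}{2(\kappa+i\omega_*)},$$
and $\operatorname{Re}\zeta_g<0$. By (8) and (11), $z(t)>0$ implies $\zeta(t)=\zeta_g+o(1)$ as $t\to-\infty$. This has two consequences in the distant past.

- We have $(|\zeta|^2)'=2z\operatorname{Re}\zeta\le0$. Hence $|\zeta|\le\rho$, and $p\ge-CZ(t)$ on $(-\infty,t]$.
- The intervals on which $z>0$ have length $o(1)$, because $\zeta$ keeps rotating.

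Integrating $z'=-h_0p$ over those intervals gives $Z(t)\le o(1)Z(t)$. So $z=0$ in the distant past, where $y=y^*+2\operatorname{Re}(a\zeta_-e^{i\omega_*t})$. This formula is nonnegative for all $t$ and satisfies $h*y=1$, so it defines a complete solution with $z\equiv0$. By forward uniqueness it is the given solution. ∎

### D. Steady-State Behaviour of the Cluster

*Theorem 1:* If $\Pi>0$ on $\mathbb R$ for some $\kappa>0$, the cluster is $(\eta,T)$-steady for all $\eta,T>0$. This holds at every $\lambda$ when $R_l=F_l$ for all $l<M$.

*Proof:* The first claim follows from Lemma 3(a), (7) and Lemma 2. Without hysteresis, $Q$ is reversible and $h(t)=-\langle d,Qe^{Qt}d\rangle_\pi$. So $h$ is a positive combination of functions $e^{-\gamma t}$ with $\gamma>0$. Each contributes $(\omega^2+\kappa\gamma)/(\omega^2+\gamma^2)>0$ to $\Pi$. ∎

*Theorem 2:* Suppose that the hypotheses of Lemma 3(b) hold at $\lambda_*$, and that $\Pi''(\omega_*)>0$. Let $s_0(\lambda)$ be the zero of $\hat h$ near $i\omega_*$, and let $\sigma=\operatorname{Re}s_0$. For all $\eta,T>0$ there is $\nu>0$ such that, for $|\lambda-\lambda_*|<\nu$:

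1. If $\sigma<0$, the cluster is $(\eta,T)$-steady.
2. If $\sigma>0$, it is $(\eta,T)$-oscillating at frequency $\omega_*$. Moreover, for each sufficiently small $\varepsilon$, the stationary states of two RRUs do not become independent as $N\to\infty$.

*Proof:* For the first claim, choose $\kappa(\lambda)$ so that $k'(s_0)$ is real. This choice is continuous because $\operatorname{Im}\hat h'(i\omega_*)\ne0$. With $\Delta=\omega-\operatorname{Im}s_0$,
$$\Pi(\omega)=-\sigma k'(s_0)-\tfrac12\Delta^2\operatorname{Re}k''(s_0)+O(|\sigma\Delta|+\sigma^2+|\Delta|^3).$$
Since $-\operatorname{Re}k''(s_0)\to\Pi''(\omega_*)$ as $\lambda\to\lambda_*$, this is positive near $\omega_*$ when $\sigma<0$. Away from $\pm\omega_*$, $\Pi>0$ by continuity. Theorem 1 applies.

For the second claim, let $a$, $\rho$ and $y^*$ keep their values at $\lambda_*$. Fix a small $\eta_0>0$, and put $\rho_1=(1-2\eta_0)\rho$ and $\rho_2=(1-\eta_0)\rho$. Call a state *high* if $|\zeta|\ge\rho_1$, and *low* otherwise.

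*Step 1: the amplitude grows.* Let $0<\eta_1\le\eta_0$. By Lemma 3(b), there are $\nu>0$ and a relatively open set $U$, within distance 1 of $\mathcal A_{\lambda_*}$, such that for $|\lambda-\lambda_*|<\nu$ we have $\mathcal A_\lambda\subset U$ and
$$z\le\eta_1,\quad|\zeta|\le(1+\eta_0)\rho,\quad|p-y^*-2\operatorname{Re}(a\zeta)|\le\eta_1\quad\text{on }U. \tag{12}$$
Where $|\zeta|\le\rho_2$, this gives $p\ge\eta_0y^*-\eta_1$. By (8), we can fix $\eta_1$ so small that
$$|\zeta(t)|\le\rho_2\ \Longrightarrow\ z(t)=0 \tag{13}$$
for every solution with $|E'|\le\eta_1$ that stays in $U$ during $[t-1,t]$.

Now fix $\lambda$ with $\sigma>0$. If such a solution stays in $U$ from time $t-1$ and is unforced after $t$, then (9) and (13) give
$$|\zeta(t+u)|\ge\min\{e^{\sigma u}|\zeta(t)|,\rho_2\},\qquad u\ge0. \tag{14}$$

*Step 2: leaving the high states is unlikely.* Let $D$ be the $\beta$-neighbourhood of $\mathcal A_\lambda$. For small $\beta$, stability shows that forced solutions from $D$ with $|\theta|\le\beta$ stay in $U$. For small $\beta$, unforced solutions from high points of $D$ also satisfy $|\zeta(1)|\ge\rho_1+\beta$. This follows by continuity from (14) for complete solutions.

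By (7) and Lemma 2, there is $c_1>0$, independent of $\varepsilon$, such that in the stationary cluster
$$P\{X^N(0)\notin D\}+P\{\text{high at }0,\text{ low at }1\}\le C_\varepsilon e^{-c_1\varepsilon^2N}. \tag{15}$$

*Step 3: entering them is much more likely.* The vector $\psi$ is not constant, since $d=(s_0-Q)\psi$ is not. Every state leads to $(0,0)$ by departures, so we can choose the tilted state $q$ with $f\psi\ne0$. Fix a small $\theta>0$ with $2F_M\theta^2\le c_1/2$.

Compare the solutions forced by $+\theta$ and $-\theta$ from a point of $D$. If either has $|\zeta|\ge\rho/2$ at some time in $[1,2]$, then (9) and (13) give it $|\zeta(2)|\ge\rho/4$. Otherwise both have $z=0$ on $[1,2]$, and their values of $\zeta(2)$ differ by
$$2\theta(f\psi)(e^{s_0}-1)/s_0\ne0 .$$
By (14), one of the two has $|\zeta|\ge\rho_2$ at an integer time $T_\theta$ that does not depend on the starting point. By Lemma 2, the corresponding tilted cluster is high at $T_\theta$ with probability at least $1/2$, for small $\varepsilon$ and large $N$.

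The tilted path law $P'$ has relative entropy $\mathcal H\le F_M\theta^2\varepsilon^2N$ with respect to the original law, because $(1+u)\log(1+u)-u\le u^2$. Every event $S$ satisfies $P(S)\ge\exp\{-(\mathcal H+\log2)/P'(S)\}$. So from any state in $D$, the original cluster is high at $T_\theta$ with probability at least $\frac14e^{-c_1\varepsilon^2N/2}$.

By stationarity and (15),
$$P\{\text{low at }0,\text{ high at }T_\theta\}=P\{\text{high at }0,\text{ low at }T_\theta\}\le T_\theta C_\varepsilon e^{-c_1\varepsilon^2N}.$$
Hence $X^N(0)$ is a high point of $D$, except with probability $O(e^{-c_1\varepsilon^2N/2})$.

*Step 4: the waveform.* We may assume that $\nu$ was chosen so that $s_0$ and $1/\hat h(0)$ vary by at most $\eta_0$. For the solution from a high point of $D$, (9) and (12) give, on $[0,T]$,
$$\zeta(t)=e^{i\omega_*t}\zeta(0)+O(\eta_0),\qquad p(t)=y^*\big(1+\cos(\omega_*t+\Theta)\big)+O(\eta_0),$$
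with $\Theta=\arg(a\zeta(0))$. By (6), $\Lambda(t)=\int_0^tp\,du+O(\eta_0)$. Lemma 2 now gives (2), provided $\eta_0$ was small enough in terms of $\eta$ and $T$.

Finally, we may take $T$ larger than half a period. Over half a period, $\zeta$ changes sign up to $O(\eta_0)$ with probability tending to one. Stationarity gives $|\mathbb E\zeta|\le C\eta_0+o(1)$, so $\operatorname{Var}\zeta\ge\rho^2/2$ for small $\eta_0$ and large $N$. Up to a constant, $\varepsilon\zeta$ is the average of $\psi$ over $N$ exchangeable RRUs. The covariance of $\psi$ between two of them is therefore at least $\varepsilon^2\rho^2/2-o(1)$. ∎

## IV. Results

We take the four-rate configuration of [1], multiply its call limits by an integer $K$, and choose the reverse thresholds in Table I.

**Table I: Rates and thresholds**

| $l$ | Rate (Mbps) | $d_l$ | $F_l$ | $R_l$ |
|---|---|---|---|---|
| 1 | 153.6 | 1 | $6K$ | $6K$ |
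| 2 | 307.2 | 2 | $12K$ | $6K+1$ |
| 3 | 614.4 | 4 | $25K$ | $16K$ |
| 4 | 1228.8 | 8 | $50K$ | – |

*Theorem 3:* For the configuration of Table I and every sufficiently large $K$, there are $\lambda_K,\omega_K>0$ with the following property. For all $\eta,T>0$ there is $\nu>0$ such that the cluster is

- $(\eta,T)$-steady when $\lambda_K<\lambda<\lambda_K+\nu$;
- $(\eta,T)$-oscillating at frequency $\omega_K$ when $\lambda_K-\nu<\lambda<\lambda_K$.

In the second case, for each sufficiently small $\varepsilon$, two RRUs do not become independent as $N\to\infty$. As $K\to\infty$,
$$\frac{\lambda_K}K\to r=\frac1e\Big(\frac{25^{25}}{6^6}\Big)^{1/19}\approx14.43,\qquad\frac{2\pi}{\omega_K}\to\log\frac{25-r}{16-r}\approx1.91 .$$

The mechanism has two parts. An RRU granted the top rate keeps it for a nearly deterministic time $\tau_d$, while its calls drain from $25K$ to $16K$. A burst of grants therefore tends to recur with period $\tau_d$, with weak damping. In addition, an RRU blocked at $6K$ calls reaches $12K$ late, so that refusal saves capacity a second time after a delay $\tau_u$. This echo arrives in the second half of the period and can overcome the damping.

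*Proof:* We verify the hypotheses of Theorem 2. Put $\chi=\lambda^{19K}(6K)!/(25K)!$, which increases with $\lambda$. Restrict $\chi$ to a fixed interval $[\chi_-,\chi_+]\subset(0,\infty)$. By Stirling's formula, $\lambda/K\to r$. All estimates below are for $K\to\infty$, uniformly in $\chi$.

Let $H=\hat h/\phi_1$. Appendix A shows that, on bounded subsets of $\operatorname{Re}s\ge-1/4$,
$$H(s)=A(s)\frac{1-L_d(s)}s+\frac{G(s)+o(1)}K, \tag{16}$$
where
$$G(s)=G_0+G_1e^{-s\tau_u},\qquad A(s)=A_0+\frac{A_1s}K+O(K^{-2}),$$
$$L_d(s)=\exp\Big\{-s\tau_d+\frac{Vs^2}{2K}+O\Big(\frac{|s|^3}{K^2}\Big)\Big\}.$$
The coefficients are real and bounded. For large $K$ they have these properties:

- $V$ and $A_0/\chi$ lie between positive absolute constants, and $A_1\ge0$.
- $G_0>2$ and $G_1\to2/(r-6)\approx0.24$.
- $\tau_u\to\log\frac{r-6}{r-12}\approx1.24$ and $\tau_d\to\log\frac{25-r}{16-r}\approx1.91$.

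The error terms are analytic, so Cauchy's estimates allow us to differentiate (16). Put $\omega_0=2\pi/\tau_d$ and $\vartheta=\omega_0\tau_u$. Then $\vartheta$ converges to approximately $0.65\cdot2\pi$, so $\sin\vartheta$ is negative and bounded away from zero.

*The zero crosses the axis.* Let $\Phi(s)=sH(s)=A_0(1-e^{-s\tau_d})+O(1/K)$. By Rouché's theorem, $\Phi$ has exactly one zero $s_0$ in a small fixed disc around $\lim i\omega_0$, and $s_0=i\omega_0+O(1/K)$. At this zero,
$$L_d(s_0)=1+\frac{s_0G(s_0)}{A_0K}+o(1/K).$$
Taking logarithms of moduli gives
$$K\tau_d\operatorname{Re}s_0=\frac{\omega_0G_1|\sin\vartheta|}{A_0}-\frac{\omega_0^2V}2+o(1).$$
Fix $\chi_-$ so small that this is positive at $\chi_-$, and $\chi_+$ so large that it is negative at $\chi_+$. Since $\operatorname{Re}s_0$ is real analytic in $\lambda$, it changes from positive to negative at some $\lambda_K$. There $s_0=i\omega_K$, with $\omega_K=\omega_0+O(1/K)$, and
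$$A_0\omega_0V=-2G_1\sin\vartheta+o(1). \tag{17}$$

*The multiplier is positive.* At $\lambda=\lambda_K$ and $s=i\omega_K$, differentiation gives
$$\Phi'(s)=\Big(A_0+\frac{A_1s+sG}K\Big)\Big(\tau_d-\frac{sV}K\Big)+\frac{G+sG'}K+o(1/K).$$
So $\operatorname{Re}\Phi'=A_0\tau_d+O(1/K)$. Using (17) and $\pi<\vartheta<2\pi$,
$$K\operatorname{Im}\Phi'=2\pi(A_1+G_0)+G_1\big[(2\pi-\vartheta)\cos\vartheta+\sin\vartheta\big]+o(1)\ge c .$$
Take $\kappa=\omega_K\operatorname{Im}\Phi'/\operatorname{Re}\Phi'$, so that $c/K\le\kappa\le C/K$. Since $k=\phi_1(1+\kappa/s)\Phi$, this choice makes $k'(i\omega_K)$ real. Hence
$$\Pi(\omega_K)=\Pi'(\omega_K)=0. \tag{18}$$
Appendix B shows that $\Pi''(\omega_K)>0$ and that $\Pi(\omega)>0$ for $\omega\ne\pm\omega_K$. Theorem 2 now applies. ∎

## V. Conclusions

Hysteresis can synchronize the RRUs of a VRF cluster through blocking alone. For a large, slightly overloaded cluster, we exhibited a traffic intensity at which the stationary blocking rate changes abruptly from almost constant to almost fully modulated. Theorem 1 excludes this behaviour by a test on one RRU, and in particular when there is no hysteresis.

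The example requires wide hysteresis, large $K$ and very large $N$, since the thresholds are crossed at rates exponentially small in $K$. We have not estimated the sizes needed or the width of the traffic window. Whether oscillation can occur with the threshold gaps of one to four calls considered in [1] remains open.

## APPENDIX A

We derive (16). Here $(\delta_0,\dots,\delta_3)=(1,1,2,4)$. Let $\pi_n\propto\lambda^n/n!$ be the stationary law of the call count, and let $T_{m\to n}$ denote its passage times.

*Switching rates.* The indicator $I_l$ turns on once per round trip between $R_l$ and $F_l+1$. Hence $1/\phi_l=\sum_{n=R_l}^{F_l}1/(\lambda\pi_n)$. Comparison with geometric series gives
$$\frac{\phi_0}{\phi_1}\le e^{-cK},\qquad\frac{\phi_2}{\phi_1}\to\frac{r-6}6,\qquad\frac{\phi_3}{\phi_1}=\chi\Big(1-\frac r{25}+o(1)\Big).$$

*Passage times.* For small $c$, the process $e^{cKt}1.05^{-n(t)}$ is a supermartingale while $n\le12K$. Likewise, $e^{cKt}1.05^{n(t)}$ is one while $n>16K$. So each step $T_{n\to n+1}$ with $6K\le n\le12K$, and each step $T_{n\to n-1}$ with $16K<n\le25K+1$, satisfies $\mathbb Ee^{cKT}\le1.05$.

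The means of these steps are $\sum_{m\le n}\pi_m/(\lambda\pi_n)$ and $\sum_{m\ge n}\pi_m/(n\pi_n)$, respectively. Both equal $(1+o(1))/|\lambda-n|$. Each step begins with an independent exponential holding time of rate at most $41K$, so its variance has order $K^{-2}$.

Let $L_u,L_d$ be the Laplace transforms of $T_{6K+1\to12K+1}$ and $T_{25K+1\to16K}$, and let $\tau_u,\tau_d$ be their means. Put $V=K\operatorname{Var}T_{25K+1\to16K}$. Both times are sums of independent steps. Adding cumulants gives the stated limits, the bounds on $V$, the expansion of $L_d$, and $L_u=e^{-s\tau_u}+o(1)$. Both times satisfy $\mathbb Ee^T\le C$, and
$$|L_u(i\omega)|,\ |L_d(i\omega)|\le\Big(1+\frac{\omega^2}{(41K)^2}\Big)^{-3K}\le\frac1{1+c\omega^2/K}. \tag{19}$$

Let $\alpha_1,\alpha_2$ be the transforms of $T_{6K\to6K+1}$ and $T_{12K\to12K+1}$. Starting from $25K$, let $\tau$ be the time to reach $25K+1$, with $\tau=\infty$ if $16K$ is reached first. Put $\alpha_3(s)=\mathbb E[e^{-s\tau};\tau<\infty]$. The second supermartingale gives
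$$\mathbb E[e^{cK\tau};\tau<\infty]\le1/1.05. \tag{20}$$

*Negligible events.* In the coupling of Section III-A, the counts meet within an exponential time of mean 1. The values of $I_j$ then agree once the common count is outside $(R_j,F_j]$. Hence $h_{lj}(t)\le Ce^{-t/2}$.

Counting visits to $n$ in the stationary queue gives
$$P\{T_{m\to n}\le t\}\le CK(1+t)\pi_n/\pi_m .$$
This is $O((1+t)e^{-cK})$ for the passages $6K\to0$, $12K\to6K+1$ and $16K\to25K+1$. Up to errors of this size, the only nonzero $h_{lj}$ with $l\ge1$ are $h_{11}$ and
$$h_{12}(t)\approx P\{T_{6K+1\to12K+1}\le t\}-P\{T_{6K\to12K+1}\le t\},$$
$$h_{22}(t)\approx P\{T_{12K\to12K+1}>t\},$$
$$h_{33}(t)\approx P\{T'>t\}-P\{\tau\le t<\tau+T'\},$$
where $T'$ is an independent copy of $T_{25K+1\to16K}$.

Each error is also $O(e^{-t/2})$, and is therefore $O(e^{-cK}e^{-t/3})$. Put $A=16(\phi_3/\phi_1)(1-\alpha_3)$. Uniformly on $\operatorname{Re}s\ge-1/4$, we obtain
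$$H=\hat h_{11}+\frac{4(\phi_2/\phi_1)(1-\alpha_2)+2(1-\alpha_1)L_u+A(1-L_d)}s+O(e^{-cK}). \tag{21}$$

The first supermartingale, stopped at $12K$, gives $h_{11}(t)\le e^{-cKt}+O(e^{-cK}e^{-t/3})$. So $K\hat h_{11}(0)$ is bounded, and $K\hat h_{11}(s)=K\hat h_{11}(0)+o(1)$ for bounded $s$. Now (21) gives (16), with
$$G_1=2K\,\mathbb ET_{6K\to6K+1},\qquad G_0=K\hat h_{11}(0)+4\frac{\phi_2}{\phi_1}K\,\mathbb ET_{12K\to12K+1}.$$
The last summand tends to $4(r-6)/(6(r-12))>2$. The properties of $A$ follow from (20).

## APPENDIX B

We prove the positivity claims at $\lambda=\lambda_K$. Since $\Pi$ is even, take $\omega\ge0$. Write $\bar\Pi=\Pi/\phi_1$. On bounded sets, together with derivatives,
$$\bar\Pi(\omega)=A_0(1-\cos\omega\tau_d)+O(1/K). \tag{22}$$

*Near $\omega_K$.* By (22), $\bar\Pi''>0$ on a fixed neighbourhood of $\omega_K$. By (18), $\bar\Pi>0$ there except at $\omega_K$.

*Near zero.* We have $\bar\Pi=\kappa\operatorname{Re}H-\omega\operatorname{Im}H$. The function $H(s)-A_0(1-e^{-s\tau_d})/s$ is analytic near 0, is real on the real axis, and tends to zero. So for $\omega$ in a small fixed interval, $\operatorname{Re}H(i\omega)$ is close to $A_0\tau_d$ and $-\operatorname{Im}H(i\omega)/\omega$ is close to $A_0\tau_d^2/2$. Thus $\bar\Pi>0$ there.

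For $\omega$ bounded away from zero, put $\tilde A=(1+\kappa/(i\omega))A(i\omega)$. By (20), $|\tilde A|\ge c$ and $|\arg\tilde A|\le\min\{C\omega/K,\ \pi/2-c\}$. The term containing $A$ in (21) contributes
$$\operatorname{Re}[\tilde A(1-L_d)]\ge|\tilde A|\big(\cos\arg\tilde A-|L_d|\big). \tag{23}$$

*The range $\Omega\le\omega\le K^2$.* By (19), the right side of (23) is at least $c\min\{\omega^2/K,1\}$ for $\omega\ge1$. To see this, use the first bound on $\arg\tilde A$ when $\omega\le K^{3/4}$ and the second otherwise. The remaining terms of (21) contribute as follows.

- The term $\hat h_{11}$ contributes a nonnegative amount, as in Theorem 1, because $I_1$ is a function of the reversible process $n(t)$.
- The term with $\alpha_2$ contributes at least $-CK^{-2}$, since $\operatorname{Re}(1-\alpha_2)\ge0$ and $|1-\alpha_2|\le C\omega/K$.
- The term with $\alpha_1$ contributes at least $-C(\omega/K)|L_u|\ge-C\min\{\omega/K,K^{-1/2}\}$.
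- The error contributes $O(K^2e^{-cK})$.

The sum is positive for a sufficiently large constant $\Omega$.

*The remaining $\omega\le\Omega$.* By (22), positivity could fail only along a sequence with $\omega=j\omega_0+o(1)$ for an integer $j\ge2$. There, (16), (23) and (17) give
$$K\bar\Pi(\omega)\ge\tfrac12A_0\omega^2V+\omega G_1\sin j\vartheta+o(1)=j\omega_0G_1\big(j|\sin\vartheta|+\sin j\vartheta\big)+o(1).$$
This is positive, because $|\sin j\vartheta|<j|\sin\vartheta|$ at the limiting value of $\vartheta$.

*The range $\omega\ge K^2$.* Since $\|Q\|\le CK$ and $|v|\le2h_0$, the resolvent expansion gives $k(i\omega)=h_0(1+O(1/K))$. So $\Pi>0$ here as well. ∎
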